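# The Doubling Dimension, Label Noise, and the Price of an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a class $F$ of VC-dimension at most $v$ when each label is flipped with probability at most a fixed $\eta\in(0,1/4]$. The domain distribution is unknown, but the metric that it induces on $F$ has doubling dimension at most $d$. For $v\le d$ and constant confidence, we show that minimizing the training error achieves error $\epsilon$ from $O(\frac d\epsilon\log\log\frac1\epsilon)$ examples.

We then prove a lower bound for all algorithms. When $v=d$, $d$ is at least an absolute constant $C$, and $\epsilon$ is small, $\Omega(\frac d\epsilon(\log\log\frac1\epsilon)^{1-C/d})$ examples are needed in the worst case. The two bounds match up to a constant factor whenever $d\ge\log\log\log\frac1\epsilon$. In contrast, $O(d/\epsilon)$ examples suffice if the distribution is known or the labels are noise-free.

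Finally, we show that the loss in the exponent is real. For fixed $v$ and $d$, a different algorithm needs only $O(\frac1\epsilon(\log\log\frac1\epsilon)^{1-c_v/d})$ examples, where $c_v>0$ depends only on $v$. Minimizing the training error can require the full factor $\log\log\frac1\epsilon$ even in bounded dimensions.

*Key words:* PAC learning, doubling dimension, classification noise, lower bounds, empirical risk minimization, $\epsilon$-nets.

## 1. Introduction

A distribution $D$ makes a set $F$ of classifiers into a metric space, with distance $\rho_D(f,g)=\mathbf{Pr}_{x\sim D}[f(x)\ne g(x)]$. Suppose that this space has doubling dimension at most $d$ and that $F$ has VC-dimension at most $v$. This paper concerns how much the bound $d$ can help a learner that does not know $D$.

Bshouty, Li and Long [4] showed that, without noise, a learner that knows $D$ achieves error $\epsilon$ with confidence $1-\delta$ from

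$$O\left(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\right)\tag{1}$$

examples. For $v\le d$, they showed that returning a consistent classifier, which takes no knowledge of $D$, succeeds with

$$O\left(\frac d\epsilon\sqrt{\log\frac1\epsilon}+\frac1\epsilon\log\frac1\delta\right)\tag{2}$$

examples. They asked whether (2) can be improved, and what happens when every classifier in $F$ makes errors.

Two cases are now understood. Without noise, an argument of Kupavskii and Zhivotovskiy [14], given there for $\epsilon$-nets, removes the square root from (2). With bounded noise, Zhivotovskiy [18] obtained (1) for a learner that knows $D$. We treat the remaining case, in which the labels are noisy and $D$ is unknown, and find that (1) fails.

Let the noise rate be at most $\eta\le1/4$, and put

$$S=\log\left(2+\frac{v\log(1/\epsilon)}{d\log(1/\eta)}\right).\tag{3}$$

When $v=d$ and $\eta$ is a positive constant, $S=\Theta(\log\log\frac1\epsilon)$. We show (Theorem 4) that every algorithm that minimizes the training error learns from

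$$O\left(\frac{v+dS}\epsilon+\frac1\epsilon\log\frac1\delta\right)\tag{4}$$

examples.

Our main result (Theorem 5) limits any further improvement. Suppose that $v\le d$, and that $d$ and $S$ are at least an absolute constant $C$. Then there is a class, depending on the parameters, for which every algorithm needs

$$\Omega\left(\frac d\epsilon\,S^{1-C/d}\right)\tag{5}$$

examples. This holds when every label is flipped with probability exactly $\eta$, and the algorithm may output any classifier. If in addition $d\ge\log S$, then (4) is optimal up to an absolute constant factor.

The exponent in (5) matters only when $d$ is smaller than $\log S$, and there it cannot be replaced by 1. For fixed $v$, $d$ and $\delta$ we give an algorithm (Theorem 10) that learns from

$$O\left(\frac1\epsilon\left(\log\log\frac1\epsilon\right)^{1-c_v/d}\right)\tag{6}$$

examples, where $c_v>0$ depends only on $v$. So, for fixed $v$, fixed $\eta>0$ and large fixed $d$, the optimal exponent of $\log\log\frac1\epsilon$ lies between $1-C/d$ and $1-c_v/d$. For training error minimizers the exponent is 1 (Proposition 9).

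The classical bound under bounded noise has leading term $\frac v\epsilon\log\frac1\epsilon$ [16]. Its refinements use other complexity measures, such as Alexander's capacity and its relatives [8, 12], worst-case empirical local entropy [19], or local entropy with bracketing [18]. By (5), these cannot in general be replaced by the doubling dimension at no cost. The value of knowing $D$ has also been studied in [5, 9, 10]. Our separation between known and unknown $D$ is unbounded already for $v=1$, where noise-free learning takes $O(1/\epsilon)$ examples under every distribution [13].

The iterated logarithm has a simple source. A chain of better and better approximations to a classifier can pick up about $d$ mislabeled examples each time its precision is squared, and there is room for $S$ squarings. The proof of (4) combines this form of chaining [6] with the peeling argument of [4] and the argument of [14]. For (5), we build a tree in which many such chains occur, and hide the target among them. The analysis uses the truncated second moment method; planted paths in trees were studied in a different model in [2]. The hiding fails once the target receives many more than $d$ examples at a single scale. The algorithm behind (6) detects such bursts in an arbitrary class.

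## 2. Preliminaries

Logarithms are to base 2, and $v$ and $d$ are positive integers. As usual, we assume that the events we discuss are measurable.

### 2.1. Learning

We identify a classifier on a domain $X$ with the set of points that it labels 1, so that $\rho_D(f,g)=D(f\triangle g)$.

An example for a target $f\in F$ is obtained by drawing $x$ from $D$ and flipping the label $f(x)$ with probability $\eta(x)$. Examples are independent. The *noise is bounded by $\eta$* if $\eta(x)\le\eta$ for all $x$ [16]. It is *random classification noise of rate $\eta$* if $\eta(x)=\eta$ for all $x$ [1]. The *error* of a classifier $h$ is $\rho_D(f,h)$.

A learning algorithm may be randomized. It may know $F$ and all numerical parameters, but not $D$ or $f$. A *training error minimizer* returns a member of $F$ that misclassifies the fewest examples.

### 2.2. Covers and dimensions

We allow distinct points of a metric space to be at distance zero. A space has doubling dimension at most $d$ if, for all $r>0$, each closed ball of radius $r$ is covered by $2^d$ closed balls of radius $r/2$. We write $d(F,D)$ for the doubling dimension of $(F,\rho_D)$. An *$\alpha$-cover* of a set is a subset that comes within distance $\alpha$ of each of its elements.

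**Lemma 1 (see [11, 4]).** *In a space of doubling dimension at most $d$, if $0<\alpha\le\beta$, every subset of a ball of radius $\beta$ has an $\alpha$-cover of size at most $(4\beta/\alpha)^d$.*

A *trace* of a family on a set $U$ is the intersection of one of its members with $U$. By the Sauer–Shelah lemma, a family of VC-dimension at most $V$ has at most $(t+1)^V$ traces on $t$ points, and at most $(et/V)^V$ if $t\ge V$. In particular, $\{g\triangle h:g,h\in F\}$ has VC-dimension at most $10v$, because $(10e)^{2v}<2^{10v}$.

### 2.3. Probability

A *sample of intensity $\nu$* is either a Poisson process with mean measure $\nu$ or, if $\nu$ has total mass $m$, a sequence of $m$ independent draws from $\nu/m$. Points are counted with multiplicity.

For a Poisson sample $Z$ of intensity $\nu$ and a function $\psi\ge0$, Mecke's formula [15, Theorem 4.1] states that

$$\mathbf E\sum_{x\in Z}\psi(x,Z\setminus\{x\})=\int\mathbf E\,\psi(x,Z)\,d\nu(x).$$

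The next lemma is a variant of [4, Lemma 7].

**Lemma 2.** *Let $G$ be a family of subsets of $A$ with VC-dimension at most $V\ge1$. Suppose that $\nu(A)\le M$ and that $\nu(g)\le p$ for all $g\in G$, where $0<p\le M$. For a sample $Z$ of intensity $\nu$ and an integer $t\ge V$,*

$$\mathbf{Pr}[\exists g\in G,\ |g\cap Z|\ge t]\le\left(\frac Mp\right)^V\left(\frac{140p}t\right)^t.$$

**Proof:** See Appendix A. □

For a single set of measure at most $p$, a union bound over $t$-subsets of the sample gives the bound $(ep/t)^t$.

Given a training set and $E\subseteq X$, let $\xi(E)$ be the number of unflipped examples in $E$ minus the number of flipped ones. Then $g$ makes exactly $\xi(g\triangle f)$ more training errors than $f$. Bernstein's inequality gives the following.

**Lemma 3.** *Consider $m$ examples with noise bounded by $1/4$, and let $\mu=mD$. Then $\mu(E)/2\le\mathbf E\,\xi(E)\le\mu(E)$. If $\mu(E)\le2r$, then*

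$$\mathbf{Pr}[\,|\xi(E)-\mathbf E\,\xi(E)|>r/4\,]\le2e^{-r/80}.$$

## 3. A bound for training error minimizers

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Suppose that $\mathrm{VC}(F)\le v$, that $d(F,D)\le d$, and that the noise is bounded by $\eta\in(0,1/4]$. Let $\epsilon,\delta\in(0,1)$, let $S$ be as in (3), and let*

$$m\ge\frac C\epsilon\left(v+dS+\log\frac1\delta\right).$$

*With probability at least $1-\delta$, every $g\in F$ with error greater than $\epsilon$ makes at least $\epsilon m/20$ more errors than the target on $m$ examples. In particular, every training error minimizer then has error at most $\epsilon$.*

**Proof:** Measure distances with $\mu=mD$. For each $r<m$ of the form $2^i\epsilon m$, $i\ge0$, let

$$F_r=\{g\triangle f:g\in F,\ r<\mu(g\triangle f)\le2r\}.$$

We show that, except with probability $2^{O(v+d)}e^{-r/80}$, every $E\in F_r$ has $\xi(E)\ge r/20$. Summing over $r$ then proves the theorem.

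Let

$$\ell=\log(1/\eta),\qquad b_j=(\ell+40)2^j,\qquad r_j=r2^{\ell-b_j}.$$

Let $J\ge0$ be least such that $b_J\ge(v/d)\log(1/\epsilon)$. Then $J\le S+1$. By Lemma 1, $F_r$ has an $r_j$-cover $G_j$ with

$$|G_j|\le2^{(3+b_j-\ell)d}\le2^{2db_j},\qquad |G_0|\le2^{43d}.$$

For $E\in F_r$ and $j\le J$, let $E_j$ be a nearest member of $G_j$, and put $E_{J+1}=E$. Write $Z$ for the sample and $Z^-$ for its flipped examples. Since $E\setminus E_0\subseteq\bigcup_j(E_{j+1}\setminus E_j)$,

$$\xi(E)\ge\xi(E_0)-|Z\cap(E_0\setminus E)|-\sum_{j=0}^J|Z^-\cap(E_{j+1}\setminus E_j)|.\tag{7}$$

We bound the three terms in turn.

By Lemma 3, all $E_0\in G_0$ have $\xi(E_0)\ge r/4$, except with probability $2^{43d+1}e^{-r/80}$.

For the second term we work inside $E_0$, as in [14]. Apply Lemma 2 with $A=E_0$, $M=2r$, $p=r_0=2^{-40}r$ and $t=\lceil r/10\rceil$, and take a union bound over $G_0$. Except with probability $2^{43d+41v-r}$, the second term is at most $r/10$ for all $E$.

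For the third term, regard the flip indicator as part of the point. The expected number of flipped examples in $E_{j+1}\setminus E_j$ is at most $2\eta r_j=2r2^{-b_j}$, and at most $r2^{-b_J}$ when $j=J$. Put

$$t_j=\lceil20d+r2^{-j}/40\rceil\quad(j<J),\qquad t_J=\lceil20d+2v+r2^{-J}/40\rceil,$$

and note that $5600\cdot2^j\le2^{b_j/2}$.

For $j<J$ there are at most $2^{6db_j}$ pairs $(E_j,E_{j+1})$. The probability that one of them contributes $t_j$ or more to (7) is at most

$$2^{6db_j}\left(80e\,2^j2^{-b_j}\right)^{t_j}\le2^{b_j(6d-t_j/2)}\le2^{-b_j-r/2}.$$

For $j=J$, apply Lemma 2 for each $E_J$, with $M=m$ and $p=r2^{-b_J}$. Since $(m/r)^v\le\epsilon^{-v}\le2^{db_J}$, the corresponding probability is at most

$$2^{2db_J}\,2^{(d+v)b_J}\,2^{-b_Jt_J/2}\le2^{-b_J-r/2}.$$

These probabilities sum to at most $2^{-r/2}$. For large enough $C$,

$$\sum_jt_j\le21d(J+1)+2v+r/20\le r/10.$$

So (7) gives $\xi(E)\ge r/4-r/10-r/10=r/20$. □

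Noise-free examples satisfy the hypothesis for every $\eta>0$. Letting $\eta\to0$ recovers the bound $O((v+d+\log\frac1\delta)/\epsilon)$ that is implicit in [14].

## 4. Lower bounds

**Theorem 5.** *There are absolute constants $c,C>0$ for which the following holds. Let $v\le d$, $\eta\in(0,1/4]$ and $\epsilon\in(0,1)$, and suppose that $d\ge C$ and $S\ge C$. There is a finite class $F$ with $\mathrm{VC}(F)\le v$ such that, for every algorithm that uses*

$$m\le c\,\frac d\epsilon\,S^{1-C/d}$$

*examples, there are a distribution $D$ and a target $f\in F$ with these properties:*

- *$d(F,D)\le d$;*
- *under random classification noise of rate $\eta$, the algorithm has error greater than $\epsilon$ with probability at least $0.9$.*

If $d\ge\log S$, then $S^{-C/d}\ge2^{-C}$. The classical lower bound $\Omega(\frac1\epsilon\log\frac1\delta)$ [3] holds already for a class with two members. So, for $\delta\le1/4$ and $d\ge\log S$, the bound (4) is optimal throughout the range of Theorem 5.

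### 4.1. A class of paths

Let $u$ and $L$ be positive integers. Put

$$b=24u,\qquad j_1=\lceil\log(1/\eta)\rceil+1,\qquad j_i=2^{i-1}j_1,\qquad J=j_L.$$

Take the complete $2^b$-ary tree of depth $J$. Its nodes, other than the root, are the domain points. The classifiers are the *paths* from the root to a leaf, and $z(j)$ denotes the node of the path $z$ at depth $j$.

This class has VC-dimension 1. Indeed, no path contains two incomparable nodes, and no path contains a node without its ancestors.

Each path $z$ defines weights on the nodes. Every node at depth $j$ has *base weight* $2^{-j}$. The *marked nodes* $z(j_1),\dots,z(j_L)$ have an *extra weight* of 1 each. The total weight does not depend on $z$, and it is at most $2^{bJ}$. The distance between two sets of nodes is the weight of their symmetric difference.

We use $w$ disjoint copies of the tree, each weighted by its own path. Let $F_w$ consist of all unions of one path from each copy. Its VC-dimension is $w$.

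**Lemma 6.** *For any choice of the weighting paths, the paths of one tree have doubling dimension at most $3b+3$, and $F_w$ has doubling dimension at most $302uw$.*

**Proof:** In one tree, the distance between paths $y$ and $y'$ is

$$\rho_0(y,y')+|a(y)-a(y')|,$$

where $\rho_0$ comes from the base weights and $a(y)$ counts the marked nodes on $y$. If $y$ and $y'$ share exactly $j<J$ nodes, then $2^{-j}\le\rho_0(y,y')\le2^{1-j}$.

Consider a ball of radius $r$, and let $j\ge0$ be least with $2^{-j}\le r$. All paths in the ball share their first $\min(j,J)$ nodes. Partition them by their next three nodes, or by all remaining nodes if there are fewer. Partition them further by which of eight intervals of length $r/4$ contains $a(y)$. This gives at most $2^{3b+3}$ parts, each of diameter at most $r/2$.

Now consider a ball of radius $r$ in $F_w$. It is covered by products of balls of radii $n_1r/w,\dots,n_wr/w$, where the $n_i$ are positive integers with sum at most $2w$. There are at most $4^w$ such products. By Lemma 1, applied to each factor with $\alpha=r/(2w)$, each product has an $r/2$-cover of size at most

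$$\prod_i(8n_i)^{3b+3}\le16^{(3b+3)w}.$$

The doubling dimension is therefore at most $(12b+14)w\le302uw$. □

### 4.2. Hiding a path

Consider one tree and a number $\lambda>0$. Let $P_z$ be the law of a Poisson training set whose intensity is $\lambda$ times the weights defined by $z$, with target $z$ and random classification noise of rate $\eta$.

**Lemma 7.** *Suppose that $\lambda\le uL^{-1/u}/100$. Choose $z$ uniformly, and give an algorithm a training set drawn from $P_z$. With probability at least $0.99$, its output $h$ is at distance at least $L/2$ from $z$.*

**Proof:** We may assume that the algorithm is deterministic. Let $P_0$ be the law of the training set when there are no extra weights and the target is empty.

Let $\Lambda_j(z)$ be the likelihood ratio of $P_z$ to $P_0$ for the data at $z(1),\dots,z(j)$. Thus $\Lambda_J(z)=dP_z/dP_0$. Define the event

$$\mathcal E_z=\{\Lambda_j(z)\le2^{bj/4}\text{ for all }j_1\le j\le J\}.$$

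We first show that $\mathcal E_z$ is likely under $P_z$. The examples on $z$ fall into $L+1$ groups: one from the base weights, and one from each extra weight. The size of each group is Poisson with mean at most $\lambda$. So all groups have size at most $u$, except with probability

$$(L+1)\left(\frac{e\lambda}{u+1}\right)^{u+1}\le2\left(\frac e{100}\right)^2<0.002.$$

At each node, the total intensity under $P_z$ is at least that under $P_0$. Hence $\Lambda_j(z)$ is at most the product, over the examples at $z(1),\dots,z(j)$, of the ratios of their intensities. For an example at depth $l$, this ratio is at most $(1+2^l)/\eta\le2^{l+j_1}$. If all groups have size at most $u$, then for $j\ge j_1$,

$$\log\Lambda_j(z)\le2uj+\sum_{i:\,j_i\le j}2uj_i\le6uj=bj/4.$$

Therefore $P_z(\mathcal E_z)\ge0.998$.

Next we describe what a successful algorithm must do. For a node $x$ at depth $j$, let $\mathcal H_x$ be the event that $h$ contains $x$ and contains at most $L2^j$ nodes of depth $j$. If $h$ is at distance less than $L/2$ from $z$, then it contains $z(j_i)$ for some $i>L/2$. It also contains fewer than $L2^{j_i-1}$ other nodes of that depth. So $\mathcal H_{z(j_i)}$ occurs.

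Fix $i>L/2$ and put $j=j_i$. For $x$ at depth $j$, let

$$W_x=\mathbf E_z[\Lambda_J(z)1_{\mathcal E_z}\mid z(j)=x].$$

Suppose that $z$ and $z'$ share exactly $t\ge j$ nodes. Then $\Lambda_J(z)=\Lambda_t(z)U$ and $\Lambda_J(z')=\Lambda_t(z)U'$. The factors $\Lambda_t(z)$, $U$ and $U'$ involve disjoint sets of nodes, so under $P_0$ they are independent, each with mean 1. Bounding one copy of $\Lambda_t(z)$ by means of $\mathcal E_z$ gives

$$\mathbf E_{P_0}[\Lambda_J(z)1_{\mathcal E_z}\Lambda_J(z')1_{\mathcal E_{z'}}]\le2^{bt/4}.$$

Two independent uniform paths through $x$ share at least $t$ nodes with probability $2^{-b(t-j)}$. Thus

$$\mathbf E_{P_0}W_x^2\le\sum_{t\ge j}2^{-b(t-j)}2^{bt/4}\le2^{1+bj/4}.$$

For a uniform node $x$ at depth $j$, we have $\mathbf E_xP_0(\mathcal H_x)\le L2^{j-bj}$. By the Cauchy–Schwarz inequality,

$$\mathbf E_zP_z(\mathcal E_z\cap\mathcal H_{z(j)})=\mathbf E_x\mathbf E_{P_0}[W_x1_{\mathcal H_x}]\le\sqrt{2L\,2^{j-3bj/4}}\le2^{-8j}.$$

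The last step uses $b\ge24$ and $j\ge2^i>L$. Summing over $i$ and adding $0.002$ gives less than $0.01$. □

### 4.3. A lower bound for all algorithms

**Proposition 8.** *Suppose that $2^{bJ}\le1/(5\epsilon)$ and*

$$1\le m\le\frac{uwL^{1-1/u}}{5000\,\epsilon}.$$

*For every algorithm using $m$ examples, there are $D$ with $d(F_w,D)\le302uw$ and a target in $F_w$ for which the algorithm has error greater than $\epsilon$ with probability at least $0.9$, under random classification noise of rate $\eta$.*

**Proof:** Choose a path uniformly and independently in each copy, and let the target be their union. Give each node probability $\gamma=5\epsilon/(wL)$ times the weight defined by the path chosen in its copy. This uses total probability at most $\gamma w2^{bJ}\le1$. Put the remainder on one further point that belongs to no classifier. Lemma 6 bounds the doubling dimension.

Draw a Poisson number of examples with mean $10m$, and run the algorithm on the first $m$. If there are too few, output the empty set. This happens with probability less than $0.02$.

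The data in different copies are now independent, and

$$\lambda=10m\gamma\le uL^{-1/u}/100.$$

Conditioning on everything outside one copy, Lemma 7 shows that the output has error at least $\gamma L/2$ in that copy with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$ this happens in at least half of the copies. The total error is then at least $\gamma wL/4>\epsilon$.

So the original algorithm fails with probability at least $0.96$ on average over the chosen paths, and hence for some choice of them. □

**Proof of Theorem 5:** Let $d'=\lfloor d/302\rfloor$, and take

$$u=\max\{\lceil d'/v\rceil,\ \min(d',\lceil\log S\rceil)\},\qquad w=\lfloor d'/u\rfloor,\qquad L=\lfloor S/2\rfloor.$$

Then $1\le w\le v$, $d'/2\le uw\le d'$ and $u\le Sd/v$. Since $S$ is large, (3) gives

$$2^S\le\frac{2v\log(1/\epsilon)}{d\log(1/\eta)},$$

which also forces $\epsilon\le1/25$. As $j_1\le2\log(1/\eta)$,

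$$bJ=12uj_12^L\le48S2^{-S/2}\log\frac1\epsilon\le\frac12\log\frac1\epsilon\le\log\frac1{5\epsilon}.$$

So Proposition 8 applies. Finally,

$$L^{1-1/u}\ge\frac S4\,S^{-1/u}\ge\frac18S^{1-1/d'},$$

and $d'\ge d/604$. □

### 4.4. A lower bound for training error minimizers

To defeat a training error minimizer nothing has to be hidden, and there is no loss in the exponent.

**Proposition 9.** *Fix $\eta\in(0,1/4]$. For all small $\epsilon$ there are $F$, $D$, a target and a sample size $m=\Theta(\frac1\epsilon\log\log\frac1\epsilon)$ such that:*

- *$\mathrm{VC}(F)=1$ and $d(F,D)\le22$;*
- *under random classification noise of rate $\eta$, with probability at least $0.9$ every training error minimizer has error greater than $\epsilon$.*

**Proof:** Use the tree of Section 4.1, but with $b=6$ and no extra weights. Let $L=\lfloor\frac12\log\log\frac1\epsilon\rfloor$, which we may assume is at least 100, and let $m=\lceil L/(50\epsilon)\rceil$.

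Add a new point $x_0$ to every path. Let $F$ consist of these sets and the empty set, which is the target. The VC-dimension is still 1. Give $x_0$ probability $2\epsilon$, and give each node at depth $j$ probability $2^{-j}/m$. Since $J=O(\sqrt{\log(1/\epsilon)})$, these sum to less than 1. Put the rest on a point outside all classifiers.

The argument of Lemma 6 covers a ball centered at a path with $2^{21}+1$ balls of half the radius. A ball centered at the empty set needs at most two, since the paths are within $2/m\le\epsilon$ of each other and at distance at least $2\epsilon$ from the center.

Put $j_0=0$. There are at most $2^{3j_i}$ nodes at depth $j_{i-1}$, and each has at least $2^{3j_i}$ descendants at depth $j_i$. The descendants of a given node receive no flipped example with probability at most

$$\exp(-\eta2^{2j_i})\le\exp(-2^{j_i+1}).$$

Since $j_1\ge3$, a union bound over all such nodes and all $i$ gives less than $0.01$. Outside this event, descending the tree yields some $g\in F$ that contains at least $L$ flipped examples.

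Choose $g$ by looking only at the flipped examples. Given those, the other examples are independent draws from $D$. The expected number of them in $g$ is at most $2\epsilon m+1\le L/15$, so with probability at least $14/15$ there are fewer than $L$. Then $g$ makes fewer training errors than the target. Every member of $F$ other than the target has error at least $2\epsilon$. □

## 5. A stronger upper bound for fixed dimensions

**Theorem 10.** *For each $v$ there is $c_v>0$ for which the following holds. Fix $d$ and $\delta>0$. For all sufficiently small $\epsilon$, depending only on $v$, $d$ and $\delta$, every class $F$ with $\mathrm{VC}(F)\le v$ has a learning algorithm that uses at most*

$$\frac1\epsilon\left(\log\log\frac1\epsilon\right)^{1-c_v/d}$$

*examples. Whenever $d(F,D)\le d$ and the noise is bounded by $1/4$, it outputs a member of $F$ with error at most $\epsilon$, with probability at least $1-\delta$.*

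The algorithm first confines the target to a small ball. It then uses unlabeled points to find a short list of candidates, and finally chooses among them.

Let $n$ be a large integer, let $\mu=nD$, and let $s=\log\log n$. Distances are measured with $\mu$. In this section, implied constants may depend on $v$ and $d$, and *with high probability* means with probability $1-o(1)$ as $n\to\infty$, uniformly in $F$, $D$, the target and the noise.

We attach to each point an independent uniform tag from $[0,1]$, which the classifiers ignore. So we may assume that $\mu$ has no atoms. Define

$$V=10v,\qquad u=600V^2d,\qquad N_0=0,\qquad N_i=9V(N_{i-1}+u)+1,$$

and put $N=N_{4V}$ and $k=s^{1-1/(2N)}$. Since $N_i+2u\le10V(N_{i-1}+2u)$,

$$N\le1200V^2(10V)^{4V}d.\tag{8}$$

### 5.1. Localization

Minimize the training error on $n$ examples to obtain $f_0$. By Theorem 4, $\mu(f_0\triangle f)\le s^{3/2}$ with high probability.

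Draw $n$ new examples, and let $F'$ consist of the members of $F$ that make at most $s^2$ more errors on them than $f_0$. With high probability, at most $s^2$ of these examples fall in $f_0\triangle f$. Then $f\in F'$, and each member of $F'$ makes at most $2s^2$ more errors than $f$. By Theorem 4, with high probability $F'$ lies within distance $50s^2$ of $f$.

Fix such an $F'$, and let

$$G=\{g\triangle h:g,h\in F'\}.$$

This family is known to the algorithm. It has VC-dimension at most $V$, and its members have measure at most $100s^2$. Call a finite set *enclosed* if it is contained in a member of $G$.

The following objects are used only in the analysis. Let $T_j=s^{8\cdot2^j}$, and let $J$ be least with $T_J\ge n$, so that $J\le s$. By Lemma 1 applied to $F'$, the family $G$ has a $1/T_j$-cover $G_j$ of size at most $(400s^2T_j)^{2d}\le T_j^{4d}$. For $j<J$, let $A_j$ be the union of all members of $G_0,\dots,G_j$, and let $A_J=X$. These sets are nested, and

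$$\mu(A_j)\le T_j^{5d},\qquad\mu(g\setminus A_j)\le1/T_j\quad\text{for all }g\in G.\tag{9}$$

The points of $A_{j+1}\setminus A_j$ have *level* $j$.

**Lemma 11.** *Let $j<J$. Except with probability $2T_j^{-12d}$, a Poisson sample of intensity at most $\sqrt{T_j}\,\mu$ has at most $us$ points in $g\setminus A_j$, for every $g\in G$.*

**Proof:** For $j\le i<J$, apply Lemma 2 to the restriction of $G$ to level $i$, with $M=T_i^{10d+1/2}$, $p=T_i^{-1/2}$ and $t=u$. Some member has $u$ sample points at that level with probability at most

$$T_i^{(10d+1)V-u/2}\le T_i^{-12d}.$$

There are at most $s$ levels, and these probabilities sum to at most $2T_j^{-12d}$. □

### 5.2. Coincidences recur

The next lemma says that if a large enclosed set of some kind appears in one sample, then part of a set of the same kind appears in an independent, smaller sample. The proof uses a maximal disjoint subfamily, as in the sunflower lemma [7].

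**Lemma 12.** *Let $j<J$, and let $a\ge u$ be an integer. Let $\mathcal Y$ be any family of enclosed sets of size $9Va$ that are disjoint from $A_j$. Let $Z$ and $Z_1$ be independent Poisson samples of intensities $\mu$ and $\mu/s^2$. Then*

$$\mathbf{Pr}[Z\text{ contains a member of }\mathcal Y,\text{ but }|Z_1\cap Y|<a\text{ for all }Y\in\mathcal Y]\le3T_j^{-12d}.$$

**Proof:** Let $\tau=\sqrt{T_j}\ge s^4$, and draw a Poisson sample $Z^*$ of intensity $\tau\mu$. Independently send each of its points to $Z$ with probability $1/\tau$, to $Z_1$ with probability $1/(s^2\tau)\ge\tau^{-2}$, and otherwise to neither. This gives $Z$ and $Z_1$ the required joint law.

By Lemma 11, at a cost of $2T_j^{-12d}$ we may fix a $Z^*$ that has at most $us\le\sqrt\tau$ points in each $g\setminus A_j$. Take a maximal collection of disjoint $a$-subsets of $Z^*$, each contained in a member of $\mathcal Y$.

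If the collection has at least $\tau^{3a}$ sets, then $Z_1$ contains none of them with probability at most $\exp(-\tau^a)\le\tau^{-a}$.

Otherwise their union $U$ has $|U|+1\le\tau^{4a}$. By maximality, any member of $\mathcal Y$ contained in $Z$ has fewer than $a$ points outside $U$. In that case $Z$ contains $(9V-1)a$ points from a single trace of $G$ on $U$. There are at most $\tau^{4aV}$ traces, each of size at most $\sqrt\tau$. So the probability is at most

$$\tau^{4aV}\tau^{-(9V-1)a/2}\le\tau^{-a}.$$

In both cases the bound is $\tau^{-a}\le T_j^{-12d}$. □

### 5.3. Shrinking a region

We now show how to reduce the measure of a region to its square root, while discarding a part that contains no large enclosed subset of a fresh sample outside $A_0$.

**Lemma 13.** *Suppose that an algorithm is given $G$, a set $B$, and a number $M$ with $\mu(B)\le M$ and $T_0^{100Vd}\le M\le n$. From two independent Poisson samples of intensity $\mu/s^2$ it can construct $B'\subseteq B$ such that, with probability $1-O(s^{-2})$:*

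1. *$\mu(B')\le\sqrt M$;*
2. *an independent Poisson sample $Z$ of intensity $\mu$ has no enclosed $N$-subset in $B\setminus(B'\cup A_0)$.*

**Proof:** Let $P$ and $Z_1$ be the two samples, restricted to $B$. For finite $K\subseteq B$, let

$$\omega_P(K)=|\{g\cap P:g\in G,\ K\subseteq g\}|.$$

Say that $K$ *predicts* $x\in B$ if

$$\omega_P(K\cup\{x\})\ge M^{-1/4}\omega_P(K)>0.$$

Let $\Gamma$ be the union of a maximal collection of disjoint enclosed $u$-subsets of $Z_1$, chosen without looking at $P$. Let $B'$ consist of the points predicted by some $K\subseteq\Gamma$ with $|K|<4V$.

*The first property.* We begin by bounding $|\Gamma|$. Let $j$ be largest with $T_j\le M^{1/(100Vd)}$. By (9),

$$\mu(A_j)\le M^{1/(20V)},\qquad\mu(g\setminus A_j)\le M^{-1/(200Vd)}\quad\text{for all }g\in G.$$

By Lemma 2, except with probability $M^{2V}M^{-3V}$, every enclosed $u$-subset of $Z_1$ meets $A_j$. Then $|\Gamma|\le u|Z_1\cap A_j|$. By Markov's inequality,

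$$|\Gamma|\le uM^{1/(20V)}\tag{10}$$

with probability $1-O(s^{-2})$. In that case only $O(M^{1/5})$ sets $K$ contribute to $B'$.

Let $H(P)$ be the size of the largest enclosed subset of $P$, and let $H_0=2T_0^{5d}\le2M^{1/200}$. Lemma 11, with Markov's inequality for $|P\cap A_0|$, shows that $H(P)\le H_0$ with probability $1-O(s^{-2})$.

Fix $K$. We count the points $x\in P$ for which $H(P\setminus\{x\})\le H_0$ and $K$ predicts $x$ when $P\setminus\{x\}$ is used in place of $P$. Each such point satisfies

$$\omega_P(K\cup\{x\})=\omega_{P\setminus\{x\}}(K\cup\{x\})\ge M^{-1/4}\omega_{P\setminus\{x\}}(K)\ge\tfrac12M^{-1/4}\omega_P(K).$$

That is, it belongs to at least a $\frac12M^{-1/4}$ fraction of the traces counted by $\omega_P(K)$. If there is such a point, each trace has at most $H_0+1$ elements. So there are at most $2(H_0+1)M^{1/4}$ such points, and Mecke's formula gives

$$\mathbf E\left[1_{H(P)\le H_0}\;\mu\{x:K\text{ predicts }x\}\right]\le2s^2(H_0+1)M^{1/4}.$$

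Since $\Gamma$ is independent of $P$, the expectation of $\mu(B')$ on the event that (10) holds and $H(P)\le H_0$ is $O(s^2M^{0.455})$. As $M^{0.045}\ge s^4$, Markov's inequality gives the first property.

*The second property.* With probability $1-O(s^{-2})$ we have $|P|+1\le M$. Fix such a $P$. This fixes the prediction relation, and $\omega_P(\emptyset)\le M^V$.

For $x\in B$ of level $j$ and $1\le i\le4V$, let $\mathcal Y(x,i)$ consist of the enclosed sets $Y\subseteq B\setminus A_j$ of size $N_i-1$ with the following property: every $N_{i-1}$-subset of $Y$ contains a set of fewer than $4V$ points that predicts $x$.

Suppose that $Z_1$ contains $N_{i-1}+u$ points of some $Y\in\mathcal Y(x,i)$. Fewer than $u$ of them lie outside $\Gamma$, by maximality. So $\Gamma$ contains $N_{i-1}$ points of $Y$, and hence $x\in B'$.

Therefore, by Lemma 12 with $a=N_{i-1}+u$, the probability that $x\notin B'$ while $Z$ contains a member of $\mathcal Y(x,i)$ is at most $3T_j^{-12d}$. Call a point $x\in Z$ in $B\setminus(B'\cup A_0)$ *bad* if $Z\setminus\{x\}$ contains a member of $\mathcal Y(x,i)$ for some $i$. By Mecke's formula and (9), the expected number of bad points is at most

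$$\sum_{j<J}T_j^{10d}\cdot4V\cdot3T_j^{-12d}=O(s^{-2}).$$

It remains to show that every enclosed $N$-subset $W$ of $Z$ in $B\setminus(B'\cup A_0)$ contains a bad point. Suppose that some $W$ does not, and put $W_{4V}=W$.

For $i=4V,\dots,1$, given $W_i$ of size $N_i$, let $x_i$ be a point of $W_i$ of least level. Since $x_i$ is not bad, $W_i\setminus\{x_i\}\notin\mathcal Y(x_i,i)$. So this set has a subset $W_{i-1}$ of size $N_{i-1}$ in which no set of fewer than $4V$ points predicts $x_i$.

In particular, $\{x_1,\dots,x_{i-1}\}\subseteq W_{i-1}$ does not predict $x_i$. All subsets of $W$ are enclosed, so $\omega_P$ is at least 1 on them. Hence

$$1\le\omega_P(\{x_1,\dots,x_{4V}\})<(M^{-1/4})^{4V}\omega_P(\emptyset)\le1,$$

a contradiction. □

### 5.4. A small net

**Lemma 14.** *From independent Poisson samples of total intensity at most $2\mu$, an algorithm that knows $G$ can construct a set $Q$ such that, with high probability, $|Q|\le s^{O(1)}$ and $Q$ meets every $g\in G$ with $\mu(g)\ge k$.*

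**Proof:** Start with $B_0=X$ and $M_0=n$. While $M_i\ge T_0^{100Vd}$, apply Lemma 13 with fresh samples to obtain $B_{i+1}$, and put $M_{i+1}=\sqrt{M_i}$. This stops after $I\le s-1$ rounds.

Call the sets $B_0\setminus B_1,\dots,B_{I-1}\setminus B_I$ and $B_I$ *colors*. They partition $X$ into at most $s$ parts. Draw a Poisson sample $Z$ of intensity $\mu$. Let $Q$ be the union of a maximal collection of disjoint, enclosed, single-colored $N$-subsets of $Z$. The total intensity used is at most $(1+2/s)\mu$.

With probability $1-O(1/s)$, both conclusions of Lemma 13 hold in every round. Then $\mu(A_0\cup B_I)\le s^{O(1)}$, and each set in the collection meets $A_0\cup B_I$. So, with high probability,

$$|Q|\le N|Z\cap(A_0\cup B_I)|\le s^{O(1)}.$$

By maximality, it now suffices to show that every $g\in G$ with $\mu(g)\ge k$ contains $N$ points of $Z$ of one color. Condition on the colors, which are independent of $Z$.

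Consider $g_0\in G_0$ with $\mu(g_0)\ge k/2$, and let $\lambda=k/(4s)$. Cut the part of $g_0$ in each color into pieces of measure $\lambda$, discarding remainders. This leaves at least $k/(2\lambda)-s=s$ disjoint pieces. Independently, each contains at least $N$ points of $Z$ with probability at least

$$e^{-1}\lambda^N/N!=\Omega(s^{-1/2}).$$

By the Chernoff bound, at least $u$ pieces do so, except with probability $e^{-\Omega(\sqrt s)}$. Since $|G_0|\le s^{O(1)}$, with high probability this holds for all such $g_0$.

Next, apply Lemma 2 inside each $g_0\in G_0$, with $M=T_0$ and $p=1/T_0$. Except with probability $T_0^{4d+2V-u}=o(1)$, we have $|Z\cap(g_0\setminus g)|<u$ whenever $g_0\in G_0$ and $g\in G$ are within distance $1/T_0$.

Now let $\mu(g)\ge k$, and let $g_0$ be a nearest member of $G_0$. Then $\mu(g_0)\ge k/2$. Of the $u$ pieces of $g_0$ that hold at least $N$ sample points, at least one has all its sample points in $g$. □

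**Proof of Theorem 10:** Construct $F'$ from $2n$ examples, and then construct $Q$. With high probability, $3n$ further examples supply all the Poisson samples. If they do not, output any member of $F$.

Choose one candidate from $F'$ for each trace of $F'$ on $Q$. With high probability there are at most $(|Q|+1)^v\le s^{O(1)}$ candidates, and the candidate $h^*$ that agrees with $f$ on $Q$ has $\mu(h^*\triangle f)<k$.

Output the candidate with the fewest errors on $n$ new examples. By Lemma 3, except with probability $s^{O(1)}e^{-k/80}=o(1)$, we have $\xi(h^*\triangle f)\le5k/4$, while every candidate $h$ with $\mu(h\triangle f)>5k$ has $\xi(h\triangle f)>5k/4$.

So $6n$ examples give error at most $5k/n$ with high probability. Take

$$n=\left\lfloor\frac1{6\epsilon}\left(\log\log\frac1\epsilon\right)^{1-1/(3N)}\right\rfloor.$$

Then $s=(1+o(1))\log\log\frac1\epsilon$, so $5k/n=o(\epsilon)$. By (8), $1/(3N)\ge c_v/d$ for some $c_v>0$ that depends only on $v$. □

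## 6. Conclusion

When the VC-dimension and the doubling dimension are both at most $d$, neither noise bounded by $1/4$ nor ignorance of the distribution alone prevents learning from $O(d/\epsilon)$ examples. Together, at a constant positive noise rate, they cost a factor of $\Theta(\log\log\frac1\epsilon)$ in the worst case, once $\epsilon$ is small and $d\ge\log\log\log\frac1\epsilon$. For fixed, sufficiently large $d$, the cost lies between two fractional powers of that quantity.

Some gaps remain. Our $c_v$ is only $v^{-O(v)}$, so Theorems 5 and 10 do not determine how the optimal exponent depends on $v$. The lower bound assumes $v\le d$, and we have not tracked the behavior of the bounds as the noise rate approaches $1/2$.

The hard classes are built from trees. It would be interesting to know whether the class of all halfspaces in a fixed dimension, under some family of distributions of bounded doubling dimension, also forces an unbounded factor.

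## A. Proof of Lemma 2

Let $I$ be the $\nu^t$-measure of the set of $t$-tuples that lie in a single member of $G$. For either kind of sample, the expected number of $t$-subsets of $Z$ that lie in a member of $G$ is at most $I/t!$. Since $t!\ge(t/e)^t$ and $50e<140$, it is enough to prove that

$$I\le(50p)^t(M/p)^V.\tag{11}$$

This is immediate if $\nu(A)\le p$.

Otherwise, let $\alpha=p/\nu(A)<1$ and $q=\lceil t/\alpha\rceil$. We use a long ghost sample, as in [17, 4]. Draw $t+q$ independent points from $\nu$, restricted to $A$ and normalized. The first $t$ lie in some $g\in G$ with probability $I/\nu(A)^t$. Given this, Markov's inequality shows that, with probability at least $1/2$, that same $g$ contains at most $2\alpha q$ of the other points. Its trace then has at most $3\alpha q$ points in all.

Given the unordered collection of all $t+q$ points, the first $t$ form a uniformly random $t$-subset. They lie in a given trace of size at most $3\alpha q$ with probability at most $(3\alpha)^t$. Since $t+q\le3t/\alpha$, the number of traces is at most

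$$\left(\frac{3et}{\alpha V}\right)^V\le\left(\frac3\alpha\right)^Ve^t.$$

Using $t\ge V\ge1$, we conclude that

$$\frac I{\nu(A)^t}\le2\left(\frac3\alpha\right)^V(3e\alpha)^t\le(18e\alpha)^t\alpha^{-V}.$$

As $18e<50$ and $1/\alpha\le M/p$, this proves (11). □
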